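\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\erf}{\operatorname{erf}}
\allowdisplaybreaks

\title{Bias in Reverse: Exact Solution and Sharp Phase Count\\ for SGD on Teacher Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier trained on heterogeneous data can favour different sub-populations at different times. Jain, Nobahari, Baratin and Sarao Mannelli solved the high-dimensional limit of online SGD for a teacher mixture of two clusters with opposite means, and found up to two reversals of preference. We solve the dynamics for any number $m$ of clusters with arbitrary means, both in the limit and, for expected losses, in finite dimension. We then prove a converse that constructs mixtures from prescribed solutions. As a result, a set of positive times is the set of reversal times between two groups of some $m$-cluster mixture trained from zero if and only if it has at most $(m+1)(m+2)/2$ elements. For two opposite clusters the exact maximum is three. We also determine how long the high-dimensional limit stays valid at and above the critical learning rate, together with the limiting law of the time at which it fails.
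\end{abstract}

\section{Introduction}

The group that a model serves best can change during training, so the stopping time may decide who is favoured. Jain et al.~\cite{jain} studied this effect for a linear classifier in the teacher-mixture model of \cite{mannelli}. They proved that the order parameters of online stochastic gradient descent (SGD) converge to the solution of an ordinary differential equation (ODE) on each fixed time interval \cite[Theorem 3.3]{jain}. They solved this ODE for two clusters with opposite means \cite[Theorem 3.4]{jain}. In their examples the two group losses cross once or twice, which leads to a description of learning in three phases.

Their analysis does not decide whether more phases can occur, even for two clusters. It also leaves open what the dynamics can do with more clusters, and for how long the ODE is accurate. This paper addresses these questions. Its contributions are the following.

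\begin{itemize}
\item \textbf{General solution.} We solve the dynamics for any number of clusters and arbitrary means. We also give the expected order parameters and losses exactly in finite dimension (Theorem~\ref{thm:solution}).
\item \textbf{A converse.} Every timescale in the solution occurs. With enough clusters, the amplitudes of all timescales in the gap between two group losses can be set independently, up to a common factor (Theorem~\ref{thm:converse}).
\item \textbf{Sharp phase count.} This is the main result (Theorem~\ref{thm:count}). If the means span $r$ dimensions, training from zero reverses the preference between two groups at most $(r+1)(r+2)/2$ times. The bound is attained for every $m\ge2$ and every $r\le m$, and the reversal times can be prescribed arbitrarily.
\item \textbf{Sharp horizons.} At the critical learning rate the ODE is accurate up to times of order $d^{1/2}$ if the groups have equal variances, and $d^{1/3}$ otherwise. Above it, the horizon is an explicit multiple of $\log(d/\log d)$, up to a random term of order one (Theorem~\ref{thm:horizon}).
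\end{itemize}

\subsection{Further related works}

\textbf{High-dimensional limits.} The order parameter method goes back to \cite{saad} and was made rigorous in \cite{goldt,benarous}. For two-layer networks, Veiga et al.~\cite{veiga} bound the error by a multiple of $e^{Ct}/\sqrt d$. The closest recent result is by Collins-Woodfin and Seroussi~\cite{cws}. They treat Gaussian mixtures with commuting covariances and $O(\log d)$ classes, with error $d^{-1/2+o(1)}$ on fixed horizons. Gheissari and Jagannath~\cite{gj} study non-Gaussian mixtures. Deriving our ODE is routine in the light of this literature, and we claim no novelty for that step. Our questions are which curves the ODE produces and when it fails.

\textbf{Exact moment recursions.} The linear recursion for the second moments of least squares SGD is classical \cite{feuer,defossez,bordelon}. Our finite-dimensional formula restricts it to an invariant subspace whose size does not depend on $d$.

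\textbf{Non-monotone learning curves.} Heckel and Yilmaz~\cite{heckel} explain epoch-wise double descent by the superposition of different learning speeds. Chen et al.~\cite{chen} design data for which the risk, as a function of the number of features, rises and falls in a prescribed pattern. Our converse is in the same spirit. Moisescu-Pareja and Dohmatob~\cite{moisescu} show that $K$ groups can produce $K$ interpolation peaks as the model size grows. We know of no earlier sharp count of bias reversals in training time. Our upper bound applies the classical theory of zeros of exponential sums \cite{polya}. Most of the work lies in showing that it is attained.

\section{Problem setup}

\textbf{Data distribution.} A sample belongs to cluster $j\in\{1,\dots,m\}$ with probability $\rho_j>0$. In that case
\[
x\sim\mathcal N(\mu_j,\Delta_jI_d),\qquad y=\sign(\bar\theta_j\cdot x),
\]
where $\Delta_j>0$ and the teacher $\bar\theta_j$ is a unit vector. The means and teachers are fixed vectors of $\R^n\subset\R^d$, and $d\ge n+2$. The \emph{rank} $r$ of the mixture is the dimension of $V=\operatorname{span}(\mu_1,\dots,\mu_m)$.

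\textbf{Model.} The student $\theta\in\R^d$ is trained on independent samples by
\begin{equation}\label{eq:sgd}
\theta^{k+1}=\theta^k+\frac\eta d\,(y^k-\theta^k\cdot x^k)\,x^k .
\end{equation}
This is the model of \cite{jain}, whose vectors $w,\overline w_j,v_j$ are $\sqrt d$ times our $\theta,\bar\theta_j,\mu_j$. Time is $t=k/d$. We write $\theta=(u,\theta^\perp)$ with $u\in\R^n$, and $q=|\theta^\perp|^2$. The initial values $(u_0,q_0)$ do not depend on $d$. \emph{Training from zero} means $\theta^0=0$.

\textbf{Bias.} Let $L_j(\theta)=\E_j(y-\theta\cdot x)^2$ be the loss on cluster $j$. We compare two groups, labelled $1$ and $2$, through the \emph{gap} $L_1-L_2$. A \emph{reversal} is a change of its sign at a positive time. For sequences, zero terms are ignored when counting sign changes.

\section{SGD analysis}

This section states the results. All proofs are in the Appendix.

\subsection{Order parameters}

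The order parameters are $R_j=\theta\cdot\bar\theta_j$, $M_j=\theta\cdot\mu_j$ and $Q=|\theta|^2$. A Gaussian integration, as in \cite{jain}, gives
\begin{equation}\label{eq:loss}
L_j=1-2b_j\cdot u+(\mu_j\cdot u)^2+\Delta_jQ,\qquad b_j=\E_j[yx]=\alpha_j\mu_j+\beta_j\bar\theta_j,
\end{equation}
where $\alpha_j=\erf\big(\mu_j\cdot\bar\theta_j/\sqrt{2\Delta_j}\big)$ and $\beta_j=\sqrt{2\Delta_j/\pi}\,e^{-(\mu_j\cdot\bar\theta_j)^2/(2\Delta_j)}$. Define
\begin{align*}
a_0&=\sum_j\rho_j\Delta_j,& b&=\sum_j\rho_jb_j,& K&=\sum_j\rho_j\mu_j\mu_j^\top,\\
\gamma&=\sum_j\rho_j(2-\eta\Delta_j)\Delta_j,& c&=\sum_j\rho_j(1-\eta\Delta_j)b_j,& H&=\sum_j\rho_j(2-\eta\Delta_j)\mu_j\mu_j^\top,
\end{align*}
and $A=\E[xx^\top]=a_0I+K$. The limiting ODE is
\begin{equation}\label{eq:ode}
\dot u=\eta(b-Au),\qquad \dot Q=\eta\big(-\gamma Q+\eta a_0+2c\cdot u-u^\top Hu\big),
\end{equation}
started at $u_0$ and $Q_0=|u_0|^2+q_0$. We write $S^k$ for a quantity evaluated along SGD, and $S(t)$ for the same quantity along \eqref{eq:ode}. The limiting gap is $G(t)=L_1(t)-L_2(t)$. The ODE is stable when $\gamma>0$, that is, when
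\[
\eta<\eta_c:=2\sum_j\rho_j\Delta_j\Big/\sum_j\rho_j\Delta_j^2 .
\]
The first assertion below is \cite[Theorem 3.3]{jain}, and the second is a standard complement.

\begin{lemma}\label{lem:ode}
Let $S$ be an order parameter or a group loss, and fix $T$. Then $\max_{k\le dT}|S^k-S(k/d)|\to0$ in probability. Also $\E S^k=S(k/d)+O(1/d)$, uniformly in $k\le dT$, and uniformly in all $k$ if $\eta<\eta_c$.
\end{lemma}

\subsection{Solving the dynamics}

Let $e_1,\dots,e_r$ be an orthonormal basis of $V$ with $Ae_i=a_ie_i$. Put $\theta^*=A^{-1}b$ and write $\theta^0-\theta^*=\sum_{i=0}^r\xi_i$, where $\xi_0\perp V$ and $\xi_i\in\R e_i$ for $i\ge1$. Define
\[
E_a(t)=\frac{e^{-\eta at}-e^{-\eta\gamma t}}{\gamma-a},\qquad [\zeta,\zeta']_k=\frac{\zeta^k-\zeta'^k}{\zeta-\zeta'},
\]
extended by continuity where a denominator vanishes.

For the finite-dimensional statement, put $h=\eta/d$ and $\delta_*=y-\theta^*\cdot x$. Let $\mathcal X$ be the span of $I_d$ and the symmetric matrices with range in $V$. Its dimension is $r(r+1)/2+1$. Define $\mathcal T:\mathcal X\to\mathcal X$ by
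\begin{align*}
\mathcal TX=X-h(AX+XA)+h^2\sum_j\rho_j\Big[&(\mu_j^\top X\mu_j+\Delta_j\tr X)(\mu_j\mu_j^\top+\Delta_jI)\\
&+2\Delta_j(X\mu_j\mu_j^\top+\mu_j\mu_j^\top X)+2\Delta_j^2X\Big].
\end{align*}

\begin{theorem}\label{thm:solution}
The following hold for every mixture, initial condition and learning rate.

\emph{(a)} The solution $u(t)$ is the projection on $\R^n$ of $\theta^*+\sum_{i=0}^re^{-\eta a_it}\xi_i$, and
\begin{align}
Q(t)={}&Q_0e^{-\eta\gamma t}+\big(\eta a_0+2c\cdot\theta^*-\theta^{*\top}H\theta^*\big)E_0(t)\nonumber\\
&+2\sum_{i=0}^r(c-H\theta^*)\cdot\xi_i\,E_{a_i}(t)-\sum_{i,l=1}^r\xi_i^\top H\xi_l\,E_{a_i+a_l}(t).\label{eq:Q}
\end{align}

\emph{(b)} In dimension $d$, the map $\mathcal T$ is self-adjoint for the trace inner product, and its eigenvalues are at least $1-2h\|A\|$. Put $\tilde\theta^k=\theta^k-\theta^*$. Then $\E\tilde\theta^k=\sum_{i=0}^r(1-ha_i)^k\xi_i$, and whenever $\mathcal TX=\zeta X$,
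\begin{align}
\E\big[\tilde\theta^{k\top}X\tilde\theta^k\big]={}&\zeta^k\,\tilde\theta^{0\top}X\tilde\theta^0+h^2\,\E\big[\delta_*^2\,x^\top Xx\big]\,[\zeta,1]_k\nonumber\\
&-2h^2\sum_{i=0}^r\E\big[\delta_*(x^\top Xx)(x\cdot\xi_i)\big]\,[\zeta,1-ha_i]_k .\label{eq:finite}
\end{align}
\end{theorem}

The quadratic parts of $Q$ and of each $L_j$ lie in $\mathcal X$, so part (b) determines all expected order parameters and losses. By part (a) and \eqref{eq:loss}, the limiting losses are combinations of the functions $e^{-\eta at}$, with $a$ in the list of \emph{rates}
\begin{equation}\label{eq:rates}
\Lambda=\big(0;\ \ \gamma;\ \ a_0,\dots,a_r;\ \ a_i+a_l\ \ (1\le i\le l\le r)\big).
\end{equation}
Powers of $t$ may appear when rates coincide. The list has $N_r+2$ entries, where
\[
N_r=\frac{(r+1)(r+2)}2 .
\]
For two opposite means $r=1$, and the rates $\gamma,a_0,a_1,2a_1$ are those of \cite[Theorem 3.4]{jain}. The mixed rates $a_i+a_l$ with $i\ne l$ do not arise in that case.

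\subsection{Inverting the solution}

The amplitudes in Theorem~\ref{thm:solution} are coupled, because the same means, variances and teachers determine all of them and the rates as well. The next theorem shows that the shape of the gap can nevertheless be chosen freely.

\begin{theorem}\label{thm:converse}
Let $m\ge2$, $0\le r\le m$ and $\eta\in(0,1)$. Take $a_0=1$, $\gamma=2-\eta$ and any $a_1,\dots,a_r>1$ for which the rates \eqref{eq:rates} are distinct. Let $g(t)=\sum_{a\in\Lambda}g_ae^{-\eta at}$ have real coefficients and $g(0)\ge0$. If $r=m-1$, assume $g_{2a_1}\neq0$. If $r=m$, assume $g_{2a_1}g_{2a_2}<0$.

Then there is a sequence of mixtures with $m$ clusters and rank $r$, whose rates converge to $\Lambda$, such that positive multiples of their gaps converge to $g$ uniformly on $[0,\infty)$. They start from $u_0=0$, and from zero if $g(0)=0$. If $m=2$, $r=1$ and $g_{2a_1}>0$, the two means can be taken opposite.
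\end{theorem}

A fixed point argument turns this approximation into exact control of the reversal times.

\begin{theorem}[Main theorem]\label{thm:count}
Let $m\ge2$ and $0\le r\le m$.

\emph{(a)} For every mixture of rank $r$ and every $\eta>0$, the gap $G$ has at most $N_r$ reversals when training starts from zero, and at most $N_r+1$ from any start. The same bounds hold for the sequence $(\E[L_1^k-L_2^k])_{k\ge0}$ in every dimension $d>2\eta\|A\|$.

\emph{(b)} Fix $\eta\in(0,1)$. Every set of at most $N_r$ positive times is exactly the set of reversal times of $G$ for some mixture with $m$ clusters, rank $r$ and $\eta<\eta_c$, trained from zero. Every set of $N_r+1$ positive times is obtained in the same way from a start with $u_0=0$ and $q_0>0$. In both cases all zeros of $G$ are simple. If $m=2$ and $r=1$, the means can be taken opposite.
\end{theorem}

The mixtures in (b) have $\eta_c$ as close to $2$ as desired, so $\eta/\eta_c$ can be arbitrarily small. Every other $\eta>0$ is covered by the rescaling $(x,\theta,\eta)\mapsto(sx,\theta/s,\eta/s^2)$, which preserves the losses.

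Lemma~\ref{lem:ode} transfers (b) to SGD itself. On any compact set of positive times that avoids the prescribed ones, the gap of a single run has the sign of $G$ throughout, with probability tending to one. The bounds in (a) for the expected gap are attained for all large $d$.

\subsection{High dimensional dynamics on long horizons}

Lemma~\ref{lem:ode} concerns a fixed horizon. For $\eta\ge\eta_c$ we find the longest horizon on which its first assertion remains true. For $\varepsilon>0$, let $\tau_\varepsilon$ be the first time $k/d$ at which some order parameter differs from its ODE value by more than $\varepsilon$. Put
\begin{gather*}
\lambda_j=\eta\Delta_j(\eta\Delta_j-2),\qquad \lambda=\sum_j\rho_j\lambda_j=-\eta\gamma,\qquad \sigma^2=3\sum_j\rho_j\lambda_j^2-\lambda^2,\\
\ell(u)=\sum_j\rho_j\Delta_j\,\E_j(y-u\cdot x)^2,\qquad \nu=\eta^2\ell(\theta^*).
\end{gather*}
The function $\ell$ is positive because the labels are not linear in $x$. Let $\mathcal H_\varepsilon(v)$ be the exit time from $[-\varepsilon,\varepsilon]$ of a standard Brownian motion with drift $v$, started at $0$.

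\begin{theorem}\label{thm:horizon}
For every $\varepsilon>0$, the following limits hold in distribution as $d\to\infty$.

\emph{(a)} If $\eta=\eta_c$ and all $\Delta_j$ equal $\Delta$, then $2\nu^2\tau_\varepsilon^2/d\to\mathcal H_\varepsilon\big((2+\tr K/\Delta)/\nu\big)$.

\emph{(b)} If $\eta=\eta_c$ and the $\Delta_j$ are not all equal, then $\nu^2\sigma^2\tau_\varepsilon^3/(3d)\to\mathcal H_\varepsilon(0)$.

\emph{(c)} If $\eta>\eta_c$, put $t_d=\frac1{2\lambda}\log\frac d{\log d}$ and $\Gamma=q_0+\eta^2\int_0^\infty e^{-\lambda t}\ell(u(t))\,dt$. Then
\[
\lambda(\tau_\varepsilon-t_d)\to\log\frac{\varepsilon\sqrt{2\lambda}}{\Gamma\sigma|\mathsf Z|},\qquad \mathsf Z\sim\mathcal N(0,1).
\]
Hence the order parameters converge to the ODE in probability, uniformly on $[0,T_d]$, if and only if $T_d=o(d^{1/2})$ in case \emph{(a)}, $T_d=o(d^{1/3})$ in case \emph{(b)}, and $T_d-t_d\to-\infty$ in case \emph{(c)}.
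\end{theorem}

\section{Insights}

\subsection{Two groups}

Call a \emph{phase} one of the intervals into which the reversals divide training. For training from zero, Theorem~\ref{thm:count} gives the following exact maxima.
\begin{center}
\begin{tabular}{lccc}
\toprule
Mixture & Reversals shown in \cite{jain} & Maximum reversals & Maximum phases\\
\midrule
Two centred clusters & 1 & 1 & 2\\
Two opposite means & 2 & 3 & 4\\
Two arbitrary means & -- & 6 & 7\\
$m$ arbitrary means & -- & $\binom{m+2}2$ & $\binom{m+2}2+1$\\
\bottomrule
\end{tabular}
\end{center}
The single crossing found in \cite{jain} for centred clusters is therefore optimal. With opposite means, a fourth phase is possible and a fifth is not. Since the zeros we construct are simple, each maximum persists under small changes of the parameters within the corresponding class of mixtures.

\subsection{Many groups}

The matrix $A$ has at most $m+1$ distinct eigenvalues, yet the number of phases can be quadratic in $m$. In our construction the extra phases come from SGD noise. The matrix $H=2K-\eta\sum_j\rho_j\Delta_j\mu_j\mu_j^\top$ is diagonal in the basis $(e_i)$ when the variances are equal, and also in the limit $\eta\to0$. Otherwise its off-diagonal entries put the mixed rates into $Q$, which enters the gap with the factor $\Delta_1-\Delta_2$.

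The construction uses two majority groups of almost equal weight and variance. All other groups together have arbitrarily small weight. So the statistics of the two groups being compared do not determine how their ranking evolves.

\section{Conclusion}

We have solved SGD on a general teacher mixture, determined exactly which sets of reversal times it produces, and found the exact horizon of the ODE for $\eta\ge\eta_c$.

The results have three limitations. They concern squared loss and isotropic clusters. The gap in the extremal mixtures is small, although it does not depend on $d$. Their rare clusters have large means and $\eta\Delta_j$ close to $2$. We have not determined how many reversals can exceed a given size, or whether quadratically many occur when every $\eta\Delta_j$ is small.

\begin{thebibliography}{99}
\bibitem{jain} A. Jain, R. Nobahari, A. Baratin and S. Sarao Mannelli. Bias in motion: theoretical insights into the dynamics of bias in SGD training. \emph{NeurIPS}, 2024. arXiv:2405.18296.
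\bibitem{mannelli} S. Sarao Mannelli, F. Gerace, N. Rostamzadeh and L. Saglietti. Bias-inducing geometries: an exactly solvable data model with fairness implications. arXiv:2205.15935.
\bibitem{saad} D. Saad and S. Solla. On-line learning in soft committee machines. \emph{Phys. Rev. E} 52, 1995.
\bibitem{goldt} S. Goldt, M. Advani, A. Saxe, F. Krzakala and L. Zdeborov\'a. Dynamics of stochastic gradient descent for two-layer neural networks in the teacher-student setup. \emph{NeurIPS}, 2019.
\bibitem{benarous} G. Ben Arous, R. Gheissari and A. Jagannath. High-dimensional limit theorems for SGD: effective dynamics and critical scaling. \emph{NeurIPS}, 2022.
\bibitem{veiga} R. Veiga, L. Stephan, B. Loureiro, F. Krzakala and L. Zdeborov\'a. Phase diagram of stochastic gradient descent in high-dimensional two-layer neural networks. \emph{NeurIPS}, 2022.
\bibitem{cws} E. Collins-Woodfin and I. Seroussi. Exact dynamics of multi-class stochastic gradient descent. arXiv:2510.14074.
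\bibitem{gj} R. Gheissari and A. Jagannath. Universality of high-dimensional scaling limits of stochastic gradient descent. arXiv:2512.13634.
\bibitem{feuer} A. Feuer and E. Weinstein. Convergence analysis of LMS filters with uncorrelated Gaussian data. \emph{IEEE Trans. Acoust. Speech Signal Process.} 33, 1985.
\bibitem{defossez} A. D\'efossez and F. Bach. Averaged least-mean-squares: bias-variance trade-offs and optimal sampling distributions. \emph{AISTATS}, 2015.
\bibitem{bordelon} B. Bordelon and C. Pehlevan. Learning curves for SGD on structured features. \emph{ICLR}, 2022.
\bibitem{heckel} R. Heckel and F. Yilmaz. Early stopping in deep networks: double descent and how to eliminate it. \emph{ICLR}, 2021.
\bibitem{chen} L. Chen, Y. Min, M. Belkin and A. Karbasi. Multiple descent: design your own generalization curve. \emph{NeurIPS}, 2021.
\bibitem{moisescu} M.-A. Moisescu-Pareja and E. Dohmatob. New multiple descent phenomena induced by heterogeneous data. arXiv:2610.38002.
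\bibitem{polya} G. P\'olya and G. Szeg\H o. \emph{Problems and Theorems in Analysis II}, Part Five, Chapter 1. Springer, 1976.
\end{thebibliography}

\appendix
\part*{Appendix}

\section{Notation and derivation of the ODEs}

Let $\hat x$ be the projection of $x$ on $\R^n$. Given the past and the cluster $j$, the vector $(x-\hat x)/\sqrt{\Delta_j}$ is standard Gaussian in $\R^{d-n}$ and independent of $\hat x$. Let $z$ be its component along $\theta^\perp$, or along a fixed direction if $\theta^\perp=0$. Let $\chi$ be the squared norm of the remainder, a chi-square variable with $d-n-1$ degrees of freedom. The tuples $(j,\hat x,z,\chi)$ are i.i.d.\ over the steps, and $y$ is a function of $(j,\hat x)$. With $\hat\delta=y-u\cdot\hat x$ and $\delta=\hat\delta-\sqrt{\Delta_jq}\,z$, the update \eqref{eq:sgd} becomes
\begin{equation}\label{eq:chain}
u'=u+\frac\eta d\,\delta\hat x,\qquad q'=q+\frac{2\eta}d\,\delta\sqrt{\Delta_jq}\,z+\frac{\eta^2}{d^2}\,\Delta_j\delta^2(z^2+\chi).
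\end{equation}
We write $\E^k$ for expectation given the first $k$ samples.

\begin{proof}[Proof of Lemma~\ref{lem:ode}]
Each $S$ is an affine function of $Y=(u,uu^\top,q)$. In the update of $Y$, the terms odd in $\sqrt q$ are odd in $z$. Hence
\[
\E^kY^{k+1}=Y^k+d^{-1}f(Y^k)+d^{-2}f_1(Y^k),
\]
with affine maps $f,f_1$ that do not depend on $d$. The system $\dot Y=f(Y)$ consists of $\dot u=\eta(b-Au)$, the equation this induces for $uu^\top$, and
\begin{equation}\label{eq:q}
\dot q=-\eta\gamma q+\eta^2\ell(u).
\end{equation}
Adding the derivative of $|u|^2$ and using \eqref{eq:loss} gives \eqref{eq:ode}.

Thus $\E Y^k$ follows an Euler scheme with local error $O(d^{-2})$, and its error on $[0,T]$ is $O(1/d)$. If $\gamma>0$, the linear part of $f$ is block triangular with negative eigenvalues. In a suitable norm each step then contracts by a factor $1-c_0/d$, for some $c_0>0$ and all large $d$. Since $Y(t)$ is bounded, the error is $O(1/d)$ for all $k$.

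Until $Y^k$ leaves a bounded set, its martingale increments have variance $O(d^{-2})$. Doob's and Gr\"onwall's inequalities then give the convergence in probability.
\end{proof}

\section{The solution and the upper bound}

We use two classical facts \cite{polya}.
\begin{itemize}
\item[(Z1)] If $c_1,\dots,c_p$ are real, a nonzero solution of $\prod_{i=1}^p(\partial_t+c_i)f=0$ has at most $p-1$ real zeros, counted with multiplicity.
\item[(Z2)] If $c_1<\dots<c_p$ and a nonzero sum $\sum_if_ie^{-c_it}$ has $p-1$ real zeros, then the $f_i$ are nonzero and alternate in sign. This is a case of the Descartes--Laguerre rule.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:solution}}

(a) The equation for $u$ is linear, and $A=a_0I$ on $V^\perp$. Substitute its solution into the equation for $Q$ and use $H\xi_0=0$. Formula \eqref{eq:Q} follows from $\dot E_a=-\eta\gamma E_a+\eta e^{-\eta at}$ and $E_a(0)=0$.

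(b) By Wick's formula, the square bracket in the definition of $\mathcal T$ equals $\E_j[(x^\top Xx)xx^\top]$. Therefore $\mathcal TX=\E[(I-hxx^\top)X(I-hxx^\top)]$, and
\[
\tr(X'\,\mathcal TX)=\tr(X'X)-2h\tr(AXX')+h^2\,\E[(x^\top Xx)(x^\top X'x)].
\]
This form is symmetric. For $X'=X$ it is at least $(1-2h\|A\|)\tr X^2$.

Next, $\tilde\theta^{k+1}=(I-hxx^\top)\tilde\theta^k+h\delta_*x$ and $\E[\delta_*x]=b-A\theta^*=0$. This gives the formula for $\E\tilde\theta^k$. It also shows that $f_k=\E[\tilde\theta^{k\top}X\tilde\theta^k]$ satisfies
\[
f_{k+1}=\zeta f_k+h^2\,\E[\delta_*^2\,x^\top Xx]-2h^2\,\E[\delta_*(x^\top Xx)x]\cdot\E\tilde\theta^k .
\]
Solving this recursion gives \eqref{eq:finite}.\qed

\subsection{Proof of Theorem~\ref{thm:count}(a)}

Since $\mu_j\cdot\xi_0=0$, Theorem~\ref{thm:solution}(a) and \eqref{eq:loss} show that $\prod_{a\in\Lambda}(\partial_t+\eta a)G=0$. By (Z1), either $G\equiv0$ or $G$ has at most $N_r+1$ real zeros. When training starts from zero, one of them is $t=0$.

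In finite dimension, let $\mathsf S$ be the shift on sequences. By Theorem~\ref{thm:solution}(b), the expected gap is annihilated by $\prod_\zeta(\mathsf S-\zeta)$. Here $\zeta$ runs over $1$, the numbers $1-ha_0,\dots,1-ha_r$, and the eigenvalues of $\mathcal T$ with multiplicity. These $N_r+2$ numbers are positive when $d>2\eta\|A\|$.

Let $\zeta>0$, and suppose a sequence $f$ has alternating nonzero signs at $k_0<\dots<k_p$. Between $k_{i-1}$ and $k_i$, some increment of $\zeta^{-k}f_k$ has the sign of $f_{k_i}$. So $(\mathsf S-\zeta)f$ has at least $p-1$ sign changes. If $f_0=0$, there is also an increment before $k_0$ with the sign of $f_{k_0}$, which gives at least $p$ sign changes.

Applying $N_r+1$ of the factors to the expected gap leaves a geometric sequence with positive ratio, which has no sign change. Hence $p\le N_r+1$ in general, and $p\le N_r$ when training starts from zero.\qed

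\section{Proof of the converse}

In this appendix $a_i$, $\gamma$ and $\Lambda$ denote the target values of Theorem~\ref{thm:converse}. Put $\kappa_i=a_i-1$, $X_i(t)=1-e^{-\eta a_it}$ and $\beta=\sqrt{2/\pi}$. Let $\mathcal E$ be the span of the functions $e^{-\eta at}$, $a\in\Lambda$. Solutions of \eqref{eq:ode} are considered for all real $t$. The following lemma contains Theorem~\ref{thm:converse}.

\begin{lemma}\label{lem:family}
Let $g$ be as in Theorem~\ref{thm:converse}. There are $\iota>0$ and a compact neighbourhood $\mathcal U$ of $g$ in $\{f\in\mathcal E:f(0)=g(0)\}$ with the following property. For all small $\omega>0$ and all $f\in\mathcal U$, there is a mixture with $m$ clusters and rank $r$ whose gap $G_{\omega,f}$, started at $u_0=0$ and $q_0=\iota^2g(0)$, satisfies
\[
G_{\omega,f}(t)=\iota^2\omega^2f(t)+O(\omega^3).
\]
For each $T$, the error is uniform in $f\in\mathcal U$ and $t\ge-T$. The value $G_{\omega,f}(t)$ is continuous in $f$. The rates converge to $\Lambda$ as $\omega\to0$, uniformly in $f$. If $m=2$, $r=1$ and $g_{2a_1}>0$, the means can be taken opposite.
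\end{lemma}

We define a family of mixtures, compute its gap to order $\omega^2$, and then match the coefficients of $f$ one block at a time.

\subsection{A family of mixtures}

Work in $\R^{r+3}$ with its standard basis $(e_i)$. Put $s=\max(0,r-m+2)\in\{0,1,2\}$ and
\[
U=\operatorname{span}(e_1,\dots,e_s),\qquad W=\operatorname{span}(e_{s+1},\dots,e_r).
\]
Then $\dim W\le m-2$. The means of clusters $1$ and $2$ will account for $U$, and rare clusters will account for $W$. Let $K_U=\sum_{1\le i\le s}\kappa_ie_ie_i^\top$ and $K_W=\sum_{s<i\le r}\kappa_ie_ie_i^\top$. Inverses of $K_W$ are taken on $W$.

The parameters, none of which depends on $\omega$, are
\[
p_1,p_2,w_1',w_2'\in U,\qquad p_1',p_2',w,w''\in W,\qquad \varphi\in(0,\pi/2),\qquad\varrho\in\R,
\]
and a symmetric matrix $\hat H$ on $W$. They are subject to
\[
\tfrac12(p_1p_1^\top+p_2p_2^\top)=K_U,\qquad |w|<1,\qquad \hat H\prec2K_W .
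\]

\emph{Clusters $1$ and $2$.} Taking the upper sign for $j=1$ and the lower sign for $j=2$, set
\begin{gather*}
\rho_j=\tfrac12\big(1-(m-2)\omega^2\big)\pm\omega^2\varrho,\qquad \Delta_1=1+\omega^2,\qquad\Delta_2=1,\qquad \mu_j=p_j+\omega p_j',\\
\bar\theta_j=\bar w_j+\sqrt{1-|\bar w_j|^2}\,(\cos\varphi\,e_{r+1}\pm\sin\varphi\,e_{r+2}),
\end{gather*}
where $\bar w_1=w+\omega w_1'+\omega^2w''$ and $\bar w_2=w+\omega w_2'$.

\emph{The other clusters.} Each has weight $\omega^2$ and teacher $e_{r+3}$. Diagonalise
\[
K_W^{-1/2}\hat HK_W^{-1/2}=\sum_{j=3}^{2+\dim W}h_j\,o_jo_j^\top,
\]
where $(o_j)$ is an orthonormal basis of $W$. With $P=\frac12(p_1p_1'^\top+p_2p_2'^\top)$, set for these $j$
\[
\Delta_j=\frac{2-h_j}\eta>0,\qquad \mu_j=\omega^{-1}(I-\omega PK_W^{-1})K_W^{1/2}o_j .
\]
Any remaining clusters are centred and have variance $1$. For $j\ge3$ the teacher is orthogonal to the mean, so $b_j=\beta\sqrt{\Delta_j}\,e_{r+3}$.

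Write $\Pi=I-\omega PK_W^{-1}$. The clusters $j\ge3$ contribute $\Pi K_W\Pi^\top$ to $K$ and $\Pi\hat H\Pi^\top$ to $H$. Their contributions to the other coefficients of \eqref{eq:ode} are continuous symmetric functions of the $h_j$. So the gap does not depend on the choice of $(o_j)$, and it is continuous in the parameters.

The terms of order $\omega$ in $K$ are $\omega(P+P^\top)$ from clusters $1$ and $2$, and its negative from the others. Therefore
\begin{equation}\label{eq:KH}
K=K_U+K_W+O(\omega^2),\qquad H=(2-\eta)K_U+\hat H+O(\omega).
\end{equation}
The sums $\sum_j\rho_j\Delta_j$ and $\sum_j\rho_j\Delta_j^2$ are both $1+O(\omega^2)$. Hence, for small $\omega$, the means span $V=U\oplus W$, the rates tend to $\Lambda$, and $\eta_c\to2$.

\subsection{Expansion of the gap}

For $j=1,2$ we have $\mu_j\cdot\bar\theta_j=\omega(p_j\cdot w_j'+p_j'\cdot w)+O(\omega^3)$. By \eqref{eq:loss}, the components of $b_j$ are
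\begin{align*}
b_j^U&=\omega B_j+O(\omega^3),\qquad\text{where }B_j=\beta\big(w_j'+(p_j\cdot w_j'+p_j'\cdot w)p_j\big),\\
b_j^W&=\beta w+\omega^2\big(\beta w''\mathbf 1_{j=1}+B_j'\big)+O(\omega^3),\\
b_j^{V^\perp}&=\big(\bar\beta+\omega^2B_j''+O(\omega^3)\big)(\cos\varphi\,e_{r+1}\pm\sin\varphi\,e_{r+2}),\qquad\text{where }\bar\beta=\beta\sqrt{1-|w|^2}.
\end{align*}
The vectors $B_j'$ and scalars $B_j''$ are continuous in the parameters. The $B_j'$ do not depend on $(w'',\varrho)$, and the $B_j''$ do not depend on $\varrho$. The last line has no term of order $\omega$ because $w_j'\perp w$. Since $I+p_jp_j^\top$ is invertible, we may use $B_1,B_2\in U$ as free parameters in place of $w_1',w_2'$.

Define
\[
z_i=\frac{(B_1+B_2)\cdot e_i}{2a_i}\quad(1\le i\le s),\qquad z_i=\frac{\beta\,w\cdot e_i}{a_i}\quad(s<i\le r).
\]
Since $u(t)=\eta\int_0^te^{-\eta At'}b\,dt'$, equation \eqref{eq:KH} gives
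\[
u^U=\omega\sum_{1\le i\le s}z_iX_ie_i+O(\omega^2),\quad u^W=\sum_{s<i\le r}z_iX_ie_i+O(\omega^2),\quad u^{V^\perp}=\big(X_0+O(\omega^2)\big)b^{V^\perp}.
\]
Consequently, for $j=1,2$,
\[
\mu_j\cdot u=\omega F_j+O(\omega^2),\qquad F_j=\sum_{i=1}^r\big((p_j+p_j')\cdot e_i\big)z_iX_i .
\]
The vectors $b_j$ with $j\ge3$ are orthogonal to $b_1-b_2$, so direct multiplication gives
\[
(b_1-b_2)^{V^\perp}\cdot b^{V^\perp}=\omega^2\big(\bar\beta(B_1''-B_2'')+4\varrho\bar\beta^2\sin^2\varphi\big)+O(\omega^3).
\]

We also have $Q=Q^\circ+O(\omega)$. Here $Q^\circ$ is \eqref{eq:Q} with the target rates, $u_0=0$, $Q_0=q_0$ and
\[
b=\beta w+\bar\beta\cos\varphi\,e_{r+1},\qquad c=(1-\eta)b,\qquad H=(2-\eta)K_U+\hat H.
\]
Insert these expansions in $G=-2(b_1-b_2)\cdot u+(\mu_1\cdot u)^2-(\mu_2\cdot u)^2+\omega^2Q$. The result is
\begin{equation}\label{eq:expansion}
\omega^{-2}G=Q^\circ+F_1^2-F_2^2-2\sum_{i=0}^r\pi_iX_i+O(\omega),
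\end{equation}
where
\begin{equation}\label{eq:pi}
\pi_i=\begin{cases}
z_i\,(B_1-B_2)\cdot e_i,&1\le i\le s,\\
z_i\,(\beta w''+B_1'-B_2')\cdot e_i,&s<i\le r,\\
\bar\beta(B_1''-B_2'')+4\varrho\bar\beta^2\sin^2\varphi,&i=0.
\end{cases}
\end{equation}
All errors are uniform on compact sets of parameters. They are also uniform in $t\ge-T$, because the decay rates in \eqref{eq:ode} stay bounded away from zero.

We need two kinds of coefficients of $Q^\circ$. In its formula, $\xi_i=0$ for $1\le i\le s$ and $\xi_i=-z_ie_i$ for $i>s$. So the part of $Q^\circ$ with rates $a_i+a_l$ is
\begin{equation}\label{eq:quadQ}
\sum_{i,l>s}\frac{\hat H_{il}z_iz_l}{a_i+a_l-\gamma}\,e^{-\eta(a_i+a_l)t}.
\end{equation}
Using $\gamma-a_0=1-\eta$, the coefficient of $e^{-\eta\gamma t}$ in $Q^\circ$ is
\begin{equation}\label{eq:gammaQ}
q_0+\frac1\gamma\Big(2\bar\beta^2\cos^2\varphi-\eta+2(1-\eta)\sum_{i>s}\frac{a_i^2z_i^2}{\gamma-a_i}\Big)+\mathcal R.
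\end{equation}
The remainder $\mathcal R$ is a linear combination of the products $\hat H_{il}z_iz_l$, $i,l>s$, with coefficients that depend only on $\Lambda$.

\subsection{Matching the coefficients}

Choose $\mathcal U$ so small that the sign conditions of Theorem~\ref{thm:converse} hold on it. For $f\in\mathcal U$, write the part of $\iota^2f$ with rates $a_i+a_l$ as $\sum_{i,l=1}^rC_{il}e^{-\eta(a_i+a_l)t}$, with $C$ symmetric. Fix a small $w\in W$ with $w\cdot e_i\ne0$ for $s<i\le r$, and then take $\iota$ small. Put $q_0=\iota^2g(0)$.

\emph{Step 1: the entries with $i,l\le s$.} If $s=0$, take $p_j=p_j'=0$ and go to Step 3.

If $s=1$, take $(p_1,p_2)=(\sqrt{2\kappa_1}\,e_1,0)$ when $C_{11}>0$, and exchange the two vectors when $C_{11}<0$. Put $z_1=\sqrt{|C_{11}|/(2\kappa_1)}$. The coefficient of $X_1^2$ in $F_1^2-F_2^2$ is then $C_{11}$.

If $s=2$, take
\[
p_1=(\sqrt{2\kappa_1}\cos\vartheta,\ \sqrt{2\kappa_2}\sin\vartheta),\qquad p_2=(-\sqrt{2\kappa_1}\sin\vartheta,\ \sqrt{2\kappa_2}\cos\vartheta).
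\]
These satisfy the constraint on $p_1,p_2$. The terms of $F_1^2-F_2^2$ that involve only $X_1$ and $X_2$ are
\[
2\cos2\vartheta\,(\kappa_1z_1^2X_1^2-\kappa_2z_2^2X_2^2)+4\sin2\vartheta\,\sqrt{\kappa_1\kappa_2}\,z_1z_2X_1X_2 .
\]
Choose $\vartheta$ so that $(\cos2\vartheta,\sin2\vartheta)$ is a positive multiple of $\big(\sign(C_{11})\sqrt{|C_{11}C_{22}|},\,C_{12}\big)$. Define $z_i>0$ by $2\kappa_iz_i^2=|C_{ii}/\cos2\vartheta|$. Since $C_{11}C_{22}<0$, the expression above equals $C_{11}X_1^2+2C_{12}X_1X_2+C_{22}X_2^2$.

In both cases the $z_i$ with $i\le s$ are nonzero and proportional to $\iota$. They determine $B_1+B_2$.

\emph{Step 2: the entries with $i\le s<l$.} For each $l>s$, solve
\[
(p_1'\cdot e_l)\,p_1-(p_2'\cdot e_l)\,p_2=\sum_{1\le i\le s}\frac{C_{il}}{z_iz_l}\,e_i,
\]
taking $p_j'=0$ if $p_j=0$. The solution is unique because the nonzero $p_j$ form a basis of $U$, and it satisfies $p_j'=O(\iota)$. The coefficient of $X_iX_l$ in $F_1^2-F_2^2$ is now $2C_{il}$.

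\emph{Step 3: the entries with $i,l>s$.} In view of \eqref{eq:quadQ}, set
\[
\hat H_{il}=(a_i+a_l-\gamma)\Big(\frac{C_{il}}{z_iz_l}-\big(p_1'p_1'^\top-p_2'p_2'^\top\big)_{il}\Big).
\]
Then $\hat H=O(\iota^2)$, so $\hat H\prec2K_W$ for small $\iota$. The functions $Q^\circ+F_1^2-F_2^2$ and $\iota^2f$ now have the same coefficient at every rate $a_i+a_l$.

\emph{Step 4: the rate $\gamma$.} In \eqref{eq:expansion} this rate occurs only in $Q^\circ$. Equating \eqref{eq:gammaQ} with $\iota^2f_\gamma$ gives a linear equation for $\cos^2\varphi$. Its solution is $\pi\eta/4+O(|w|^2)+O(\iota^2)$. This lies in $(0,1)$ if $w$, and then $\iota$, are small enough. The choice of $\varphi$ does not affect Steps 1--3.

\emph{Step 5: the remaining rates.} The function $\iota^2f-Q^\circ-F_1^2+F_2^2$ now has only the rates $0,a_0,\dots,a_r$, and it vanishes at $t=0$. It is therefore a linear combination of $X_0,\dots,X_r$. By \eqref{eq:pi}, the $\pi_i$ can be given any values by choosing first $B_1-B_2$, then $w''$, then $\varrho$. These choices change neither $Q^\circ$ nor the $F_j$.

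The right side of \eqref{eq:expansion} is now $\iota^2f+O(\omega)$. Every choice above is continuous in $f\in\mathcal U$, so the parameters range over a compact set. This proves Lemma~\ref{lem:family} except for its last sentence.

\subsection{Opposite means}

Let $m=2$, $r=1$ and $g_{2a_1}>0$. Use the weights, variances and teachers of clusters $1$ and $2$ above, now with $U=\{0\}$, $W=\R e_1$ and $w=w_0e_1$. Take the means $\pm\sqrt{\kappa_1}\,e_1$. The squares $(\mu_j\cdot u)^2$ then cancel in $G$. Since $\alpha_j\mu_j$ is even in $\mu_j$, both clusters satisfy $b_j\cdot e_1=B(\bar w_j\cdot e_1,\Delta_j)$, where
\[
B(v,\Delta)=\sqrt{\kappa_1}\,\erf\Big(v\sqrt{\kappa_1/(2\Delta)}\Big)+\beta\sqrt\Delta\,v\,e^{-\kappa_1v^2/(2\Delta)}.
\]
We have $B(0,1)=0$ and $\partial_vB(0,1)=\beta a_1>0$. The same computation yields \eqref{eq:expansion}--\eqref{eq:gammaQ} with
\[
F_1=F_2=0,\qquad \hat H=(2-\eta)\kappa_1,\qquad z_1=\frac{B(w_0,1)}{a_1},\qquad \bar\beta=\beta e^{-\kappa_1w_0^2/2}\sqrt{1-w_0^2},
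\]
and with $\partial_vB(w_0,1)\,w''$ in place of $\beta w''$.

Since $C_{11}>0$, the equation $\hat Hz_1^2/(2a_1-\gamma)=C_{11}$ has a unique small positive solution $w_0=O(\iota)$, and it is continuous in $f$. This replaces Steps 1--3. Steps 4 and 5 are unchanged, which completes the proof of Lemma~\ref{lem:family}.\qed

\subsection{Proof of Theorem~\ref{thm:count}(b)}

Take $a_i=3^i$ for $0\le i\le r$. The rates are distinct, by uniqueness of ternary expansions and because $1<\gamma<2$. So $\dim\mathcal E=N_r+2$.

If at most $N_r$ times are prescribed, add negative times to obtain distinct nonzero times $t_1,\dots,t_p$ with $p=N_r$. Choose a nonzero $g\in\mathcal E$ that vanishes at these times and at $0$. If $N_r+1$ times are prescribed, call them $t_1,\dots,t_p$ with $p=N_r+1$, and choose a nonzero $g\in\mathcal E$ that vanishes at them. In this second case $g(0)\ne0$ by (Z1), and we take $g(0)>0$.

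In both cases $g$ has $N_r+1$ real zeros. By (Z2), its coefficients are nonzero and alternate in sign. When $r\ge2$, the only rates strictly between $2a_1=6$ and $2a_2=18$ are $9$ and $12$, so $g_{2a_1}g_{2a_2}<0$. Thus $g$ satisfies the hypotheses of Theorem~\ref{thm:converse}.

When $r=1$ we may also assume $g_{2a_1}>0$. In the first case the sign of $g$ is free. In the second case $g>0$ on $(-\infty,0]$, and the largest rate $2a_1$ dominates as $t\to-\infty$.

By (Z1), elements of $\mathcal E$ can take arbitrary values at any $N_r+2$ distinct points. Choose $\phi_1,\dots,\phi_p\in\mathcal E$ with $\phi_i(0)=0$ and $\phi_i(t_l)=\mathbf 1_{i=l}$. Fix $t_*$ with $g(t_*)\neq0$. For $v$ in a small closed ball $\mathcal B\subset\R^p$ centred at $0$, the function $f_v=g+\sum_iv_i\phi_i$ lies in $\mathcal U$ and satisfies $|f_v(t_*)|\ge|g(t_*)|/2$.

By Lemma~\ref{lem:family}, the continuous map
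\[
v\longmapsto v-(\iota\omega)^{-2}\big(G_{\omega,f_v}(t_i)\big)_{i=1}^p
\]
is $O(\omega)$ uniformly on $\mathcal B$. For small $\omega$ it maps $\mathcal B$ into itself, so it has a fixed point $v$ by Brouwer's theorem. The gap $G=G_{\omega,f_v}$ vanishes at every $t_i$ and not at $t_*$. In the first case it also vanishes at $0$, because training starts from zero.

So $G$ is nonzero and has $N_r+1$ distinct real zeros. Since the mixture has rank $r$, (Z1) shows that these zeros are simple and that there are no others. The reversal times are therefore exactly the prescribed ones. Finally, $\eta<\eta_c$ for small $\omega$ because $\eta_c\to2$.\qed

\section{Proof of Theorem~\ref{thm:horizon}}

We reduce the error to one scalar process and approximate that process by a sum of independent variables. Throughout, $\lambda\ge0$. After decreasing $n$, we may assume that the means and teachers span $\R^n$. This does not change $\nu$ or $\Gamma$: we have $\theta^*$ in that span, and $\Gamma=\lim_{t\to\infty}e^{-\lambda t}Q(t)$ by \eqref{eq:q}. The order parameters $R_j,M_j$ then determine $u$ linearly. Constants $C$ do not depend on $d$.

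\subsection{A statistic with linear drift}

Define the quadratic polynomial
\[
\psi(u)=\eta^2\int_0^\infty e^{-\lambda t}\Big(\ell\big(\theta^*+e^{-\eta At}(u-\theta^*)\big)-\ell(\theta^*)\Big)\,dt,
\]
and put $\Phi=q+\psi(u)$. Along the ODE, $\dot\psi=\lambda\psi-\eta^2\ell(u)+\nu$. With \eqref{eq:q} this gives $\dot\Phi=\lambda\Phi+\nu$. Hence $q(t)=\nu t+O(1)$ if $\lambda=0$, and $q(t)=\Gamma e^{\lambda t}+O(1)$ if $\lambda>0$.

By \eqref{eq:chain}, one step of SGD changes $\Phi$ by exactly $D/d+J/d^2$, where
\begin{align*}
D&=\lambda_jz^2q+\sqrt q\,z\,D_1(u)+D_0(u),&
J&=\eta^2\delta^2\Big(\tfrac12\hat x^\top\nabla^2\psi\,\hat x+\Delta_j(z^2+\chi-d)\Big),\\
D_1&=\eta\sqrt{\Delta_j}\big(2(1-\eta\Delta_j)\hat\delta-\nabla\psi\cdot\hat x\big),&
D_0&=\eta^2\Delta_j\hat\delta^2+\eta\hat\delta\,\nabla\psi\cdot\hat x .
\end{align*}
Given the state, $\E D=\lambda\Phi+\nu$. For bounded $u$, we have $\E J=O(1+q)$ and $\E J^2=O(d(1+q)^2)$.

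In case (a), $\eta\Delta=2$, every $\lambda_j$ vanishes, and $\psi(u)=|u-\theta^*|^2$. It follows that
\begin{equation}\label{eq:equal}
\E D_1(\theta^*)^2=4\nu,\qquad \E J=(8+4\tr K/\Delta)\,q+O(1).
\end{equation}
For the second identity, the coefficient of $q$ is $\eta^2\Delta\big(\tr K+n\Delta+\Delta(3-n-1)\big)$. In cases (b) and (c) some $\lambda_j$ is nonzero, so $\sigma^2=\operatorname{Var}(\lambda_jz^2)>0$.

\subsection{Reduction to a scalar error}

In the three cases, let $T$ be $T_0d^{1/2}$, $T_0d^{1/3}$ and $t_d+T_0$ respectively. The constant $T_0$ is positive in (a) and (b), and real in (c). Put $k_*=\min(d\tau_\varepsilon,\lfloor dT\rfloor)$ and $\mathsf N_k=1+q(k/d)$. For $k\le dT$ we have $\mathsf N_k\le C\sqrt d$. For $k<k_*$, the vector $u^k$ is bounded and $q^k=q(k/d)+O(1)$.

For $k\le k_*$, equation \eqref{eq:chain} gives
\[
u^k-u(k/d)=\frac1d\sum_{i<k}(I-\eta A/d)^{k-1-i}\,\mathsf m_i\mathbf 1_{i<k_*}+O(1/d).
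\]
The $\mathsf m_i\mathbf 1_{i<k_*}$ are martingale differences with $L^p$ norm at most $C_pd^{1/4}$, for every $p\ge2$. The squared norms of the matrix weights sum to $O(d)$. By Burkholder's inequality, the right side has $L^p$ norm at most $C_pd^{-1/4}$. Taking $p=2$, and then a union bound with $p$ large, gives
\begin{equation}\label{eq:u}
\E\big[|u^k-u(k/d)|^2\mathbf 1_{k\le k_*}\big]\le Cd^{-1/2},\qquad \max_{k\le k_*}|u^k-u(k/d)|=o_P(1).
\end{equation}

Let $Z_k=\Phi^k-\Phi(k/d)$. Since $Q-\Phi$ is a polynomial in $u$, the largest error among the order parameters is $|Z_k|+o_P(1)$, uniformly in $k\le k_*$. With $W_k=(1+\lambda/d)^k$,
\begin{equation}\label{eq:Z}
\frac{Z_k}{W_k}=\sum_{i<k}\frac1{W_{i+1}}\Big(\frac{D^i-\E^iD^i}d+\frac{J^i}{d^2}+O\Big(\frac{\lambda\mathsf N_i}{d^2}\Big)\Big).
\end{equation}
The last term is the error of one Euler step for $\dot\Phi=\lambda\Phi+\nu$.

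\subsection{Approximation by independent sums}

We show that $\max_{k\le k_*}|Z_k-Z_k^\circ|=o_P(1)$ for an explicit process $Z^\circ$ defined for all $k\le dT$. Each martingale below is stopped at $k_*$ and bounded by Doob's $L^2$ inequality. The martingale part of the terms $J^i$ in \eqref{eq:Z} has variance at most $CTd^{-2}\max_i(\mathsf N_i/W_i)^2$. This is $O(d^{-1/2})$ in cases (a) and (b), and $O(d^{-2}\log d)$ in case (c).

\emph{Case (a).} Set
\[
Z_k^\circ=\frac1d\sum_{i<k}\sqrt{\nu i/d}\;z^iD_1^i(\theta^*)+(4+2\tr K/\Delta)\,\frac{\nu(k/d)^2}d .
\]
By \eqref{eq:equal}, the last term equals $d^{-2}\sum_{i<k}\E^iJ^i$ up to $O(T/d)$. On $\{i<k_*\}$, the difference between $D^i-\E^iD^i$ and $\sqrt{\nu i/d}\,z^iD_1^i(\theta^*)$ has conditional second moment at most $C(1+\mathsf N_i|u^i-\theta^*|^2)$. The expectation of this bound on $\{i<k_*\}$ is $O(1)$, by \eqref{eq:u} and the exponential convergence of $u(t)$. The accumulated error therefore has variance $O(T/d)$, which tends to zero.

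At time $t=k/d$ of order $\sqrt d$, the variance of $Z_k^\circ$ is asymptotic to $2\nu^2t^2/d$. Its mean is $(2+\tr K/\Delta)/\nu$ times this quantity. By the invariance principle for independent summands, $Z^\circ$ converges on the clock $2\nu^2t^2/d$ to a Brownian motion with drift $(2+\tr K/\Delta)/\nu$.

\emph{Case (b).} Set
\[
Z_k^\circ=\frac1d\sum_{i<k}\frac{\nu i}d\,\lambda_{j^i}(z^i)^2 .
\]
The summands are centred because $\lambda=0$. Replacing $D^i-\E^iD^i$ by the $i$th summand makes an error of second moment $O(\mathsf N_i)$. The accumulated error has variance $O(T^2/d)$. The conditional means of the $J^i$ also contribute $O(T^2/d)$. Both tend to zero. On the clock $\nu^2\sigma^2t^3/(3d)$, the process $Z^\circ$ converges to a standard Brownian motion.

In cases (a) and (b), the invariance principle applies because the summands are deterministic multiples of i.i.d.\ variables with finite variance, and the largest multiplier tends to zero.

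\emph{Case (c).} Here $\mathsf N_i\le CW_i$, and $q^i=\Gamma W_{i+1}+O(1)$ for $i<k_*$. Set
\[
Z_k^\circ=\frac{\Gamma W_k}d\sum_{i<k}\big(\lambda_{j^i}(z^i)^2-\lambda\big).
\]
Replacing $D^i-\E^iD^i$ by $\Gamma W_{i+1}(\lambda_{j^i}(z^i)^2-\lambda)$ makes an error of second moment $O(W_i)$. Its total contribution to \eqref{eq:Z} has variance at most $Cd^{-2}\sum_iW_i^{-1}=O(1/d)$. The remaining terms of \eqref{eq:Z} contribute $O_P(d^{-1}\log d)$. Since $W_k\le C\sqrt{d/\log d}$, we obtain $\max_{k\le k_*}|Z_k-Z_k^\circ|=O_P((\log d)^{-1/2})$.

With $t=k/d$, we can write
\[
Z_k^\circ=(1+o(1))\,e^{\lambda(t-t_d)}\,\frac{\Gamma\sigma}{\sqrt{2\lambda}}\,\mathsf B_d(t/t_d),
\]
where $\mathsf B_d$ converges to a standard Brownian motion by Donsker's theorem. The exponential factor makes the times $t\le t_d-\sqrt{t_d}$ negligible. At the remaining times $t\le T$, we have $\mathsf B_d(t/t_d)=\mathsf B_d(1)+o_P(1)$ uniformly. Hence
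\[
\max_{k\le dT}|Z_k^\circ|\to e^{\lambda T_0}\,\frac{\Gamma\sigma|\mathsf Z|}{\sqrt{2\lambda}}\quad\text{in distribution.}
\]

\subsection{The exit time}

Fix $\varepsilon'\in(0,\varepsilon)$. Outside an event of vanishing probability,
\[
\Big\{\max_{k\le dT}|Z_k^\circ|>\varepsilon+\varepsilon'\Big\}\subset\{\tau_\varepsilon\le T\}\subset\Big\{\max_{k\le dT}|Z_k^\circ|>\varepsilon-\varepsilon'\Big\}.
\]
For the first inclusion, note that if $\tau_\varepsilon>T$, the approximation by $Z^\circ$ holds for all $k\le dT$. For the second, evaluate the approximation at $k_*$.

In each case the maximum has a limit law without atoms. Letting $d\to\infty$ and then $\varepsilon'\to0$ identifies $\lim\mathbb P(\tau_\varepsilon\le T)$ for every $T_0$. This gives the three limit laws.

The limit laws give positive mass to every interval $(0,x]$ in cases (a) and (b), and to every interval $(-\infty,x]$ in case (c). So $\mathbb P(\tau_\varepsilon\le T_d)\to0$ exactly under the conditions stated in the theorem.\qed

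\end{document}
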